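\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newtheorem{Algorithm}{Algorithm}
\newcommand{\E}{\mathcal{E}}
\newcommand{\M}{\mathcal{M}_h}
\newcommand{\A}{\mathcal{A}_h}
\newcommand{\Lh}{\mathcal{L}_h}

\begin{document}
\title{Sharp and Unconditional Two-level MGRIT Convergence for Fully Finite Element Schemes on Nonuniform Temporal Meshes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study two-level multigrid-reduction-in-time (MGRIT) with FCF-relaxation for continuous finite elements in time. The problem is linear and its spatial operator is time-independent, symmetric and positive definite, as for Riesz space-fractional diffusion. First, we prove an error bound for any number of iterations on any temporal mesh, which contains the bound of Yue, Shu, Xu, Bu and Pan. For linear elements with the rediscretized coarse propagator, it yields the exact worst-case convergence factor over all meshes, of any length, with coarse steps at most $H$. This factor is below one if and only if $H\sigma_{\max}<5.7502\ldots$, where $\sigma_{\max}$ is the largest spatial eigenvalue. Next, we remove this restriction by an explicit coarse propagator that costs two spatial solves. For every polynomial degree, coarsening factor and spatial mesh, the convergence factor is at most $1/8$ on uniform temporal meshes, and at most $(1+\kappa)/(1+\sqrt\kappa)^2$ if neighbouring steps within each coarse interval differ by a factor of at most $\kappa$. Finally, among rational coarse propagators that must serve all positive spectra, one solve does not suffice, and for linear elements the gap of order $\kappa^{-1/2}$ below one is optimal unless a coarse step uses as many solves as the fine steps it replaces.
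\end{abstract}

\section{Introduction}

Space-fractional diffusion equations (SFDEs) model transport by long jumps. Our model problem is
\begin{equation}\label{sfde}
\frac{\partial u}{\partial t}=K_x\frac{\partial^{2\beta}u}{\partial|x|^{2\beta}}+K_y\frac{\partial^{2\gamma}u}{\partial|y|^{2\gamma}}+f\quad\text{in }\Omega\times(0,T],
\end{equation}
on a rectangle $\Omega$, with Riesz derivatives, $1/2<\beta,\gamma<1$, constants $K_x,K_y>0$, zero Dirichlet data and a given initial value. Nonlocality makes each time step expensive, which motivates parallel-in-time solvers such as parareal \cite{LMT} and MGRIT \cite{FFKMS}.

On uniform temporal meshes their two-level theory is well developed. Gander and Vandewalle \cite{GV} and Dobrev et al.\ \cite{DKPS} bounded the convergence factors in terms of eigenvalues, and Southworth \cite{S} proved that these bounds are tight. For nonuniform meshes, Yue et al.\ \cite{Y} discretized \eqref{sfde} by linear finite elements (FE) in space and time, which gives Crank--Nicolson propagators. Their main theorem bounds the error reduction of one two-level iteration by
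\begin{equation}\label{old}
\max_\omega\Big\{(\lambda_\omega^\dagger)^m\,\big|(\lambda_\omega^\dagger)^m-\mu_\omega^\ddagger\big|\,\frac{1-(\mu_\omega^*)^{N_c-1}}{1-\mu_\omega^*}\Big\}.
\end{equation}
Here $m$ is the coarsening factor and $N_c$ is the number of coarse steps. For the spatial mode $\omega$, the number $\lambda^\dagger_\omega$ is the largest modulus of the fine propagator eigenvalues over the whole mesh, while $\mu_\omega^\ddagger$ and $\mu_\omega^*$ are the least value and the largest modulus of the coarse ones. Further bounds for time-dependent propagators are given in \cite[Theorem 35]{S} and \cite{Y2}, and \cite{SMHD} expresses the exact norm of one iteration as a singular value. Wu and Zhou \cite{WZ2} treat parareal with nonuniform fine steps and uniform backward Euler coarse steps.

Two difficulties remain. First, on a nonuniform mesh the $\ell^2$ norm of one iteration can be arbitrarily large although the iteration converges fast (Example~\ref{ex1}), so even an exact one-step bound can miss the rate. Second, continuous FE propagators do not damp stiff modes. Even on uniform meshes, convergence with the usual coarse propagators then requires a restriction involving the largest spatial eigenvalue \cite{WZ1,FS}. The robust theories of Yang, Yuan and Zhou \cite{YYZ} and of Jin, Lin and Zhou \cite{JLZ} exclude Crank--Nicolson and Gauss methods for this reason. Known remedies alter the fine scheme by inserting L-stable steps (see \cite{FS}), or pose the coarse problem on the fine mesh and diagonalize it \cite{GW}, which takes a number of solves that grows with $m$.

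Our aim is to overcome both difficulties for linear problems with a time-independent symmetric positive definite (SPD) spatial operator. Theorem~\ref{thmA} extends \eqref{old} to a bound in which the rate is determined by pairs of adjacent coarse intervals, and global nonuniformity enters once instead of in every iteration. Theorem~\ref{thmB} determines the exact worst-case factor of the algorithm of \cite{Y} over all meshes with a given bound on the coarse steps. Theorem~\ref{thmC} shows that a two-solve coarse propagator gives a factor below one that depends only on the local step ratio, for temporal elements of any degree and without any change to the fine scheme. Theorem~\ref{thmD} gives lower bounds for rational coarse propagators. Fitting the coarse propagator to the fine one is an established idea \cite{DFFKM,JLZ}; our formula fits it at the stiff end of the spectrum as well as at the smooth end.

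Section 2 describes the discretization. Section 3 presents the solver and its convergence analysis. Section 4 applies the results to two test meshes, and Section 5 concludes.

\section{Space-time FE discretization}

Let $\M$ and $\A$ be the mass and stiffness matrices of a conforming spatial FE discretization of \eqref{sfde}. Both are SPD \cite{Y}, and we use no other property of them. The matrix $\Lh=\M^{-1}\A$ has eigenvalues $0<\sigma_\omega\le\sigma_{\max}$ and an eigenbasis that is orthonormal for $\|v\|^2=v^T\M v$, the $L^2(\Omega)$ norm. The space variables will not appear again, so we reuse the letters $x,y$.

Let $0=t_0<\dots<t_N=T$ and $\tau_j=t_j-t_{j-1}$. In time we use continuous trial functions of degree $p\ge1$ and discontinuous test functions of degree $p-1$. The nodal values satisfy
\begin{equation}\label{scheme}
\mathcal U_0=\mathcal G_0,\qquad \mathcal U_j=\Psi_j\,\mathcal U_{j-1}+\mathcal G_j,\qquad \Psi_j=R(\tau_j\Lh),
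\end{equation}
where the $\mathcal G_j$ contain the data and $R$ is the diagonal Pad\'e approximant of $e^{-z}$ \cite{H}:
\[
R(z)=\frac{Q(-z)}{Q(z)},\qquad Q(z)=\sum_{i=0}^p d_iz^i,\qquad d_i=\frac{(2p-i)!\,p!}{(2p)!\,i!\,(p-i)!}.
\]
It is classical that $R(z)=e^{-z}+O(z^{2p+1})$ and that $|R(z)|<1$ for $\operatorname{Re}z>0$ \cite[Sections IV.3--IV.4]{HW}. The scheme of \cite{Y} is the case $p=1$, where
\[
R(z)=r(z/2),\qquad r(x):=\frac{1-x}{1+x}.
\]
The following two lemmas contain all the further properties of the scheme that we need.

\begin{lemma}\label{pade}
For $z>0$ put $x=z/2$, $y=p(p+1)/z$ and $w=2xy/(x+y)$. Then
\begin{equation}\label{damp}
|R(z)|\le\frac1{1+w}\le\frac1{1+\min(x,y)}.
\end{equation}
If $p$ is even, then $R(z)>0$. If $p$ is odd, then $-(1+y)^{-2}\le R(z)\le e^{-2x}$.
\end{lemma}

\begin{proof}
The polynomial $Q^2(R'+R)$ has degree $2p$ and leading coefficient $(-1)^pd_p^2$, and it is $O(z^{2p})$ at zero. Hence $R'+R=(-1)^pG$ with $G(z)=(d_pz^p/Q(z))^2$. The function $G$ is increasing, and $G(z)\le(1+y)^{-2}$ because $d_{p-1}=p(p+1)d_p$. Therefore
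\[
0<(-1)^p\big(R(z)-e^{-z}\big)=\int_0^ze^{s-z}G(s)\,ds\le\frac{1-e^{-2x}}{(1+y)^2}.
\]
This proves the last two claims. It also gives $1-|R(z)|\ge(1-(1+x)^{-2})(1-(1+y)^{-2})$, so that
\[
\frac1{1-|R(z)|}\le\Big(1+\frac1{x(2+x)}\Big)\Big(1+\frac1{y(2+y)}\Big)
=1+\frac1{2x}+\frac1{2y}-\frac{4+x+y-2/(xy)}{2(2+x)(2+y)}.
\]
Since $xy\ge1$, the right side is at most $1+1/w$, and \eqref{damp} follows.
\end{proof}

For a list of $m$ steps $\tau_1,\dots,\tau_m$ and $\sigma>0$, write
\begin{equation}\label{XY}
\begin{gathered}
x_j=\frac{\tau_j\sigma}2,\qquad y_j=\frac{p(p+1)}{\tau_j\sigma},\qquad X=\sum_jx_j,\qquad Y=\sum_jy_j,\\
\phi(\sigma)=\prod_jR(\tau_j\sigma),\qquad \epsilon=(-1)^{mp}.
\end{gathered}
\end{equation}
The product $XY$ does not depend on $\sigma$, and $XY\ge m^2$ by the Cauchy--Schwarz inequality. Moreover,
\begin{equation}\label{ends}
\phi=1-2X+O(\sigma^2)\quad(\sigma\to0),\qquad \epsilon\phi=1-2Y+O(\sigma^{-2})\quad(\sigma\to\infty).
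\end{equation}

\begin{lemma}\label{herg}
Let $S(u)=(1+u)/(1-u)$. For all $m\ge1$ and $\sigma>0$ we have $S(\phi)\ge1/X$ and $S(\epsilon\phi)\ge1/Y$. If $\epsilon=1$, then $S(\phi)\ge1/X+1/Y$.
\end{lemma}

\begin{proof}
Each of the functions $F=S(\pm\phi)$ is analytic with positive real part in the right half-plane, and real on $(0,\infty)$. The Herglotz representation of positive harmonic functions gives
\[
F(\sigma)=c\,\sigma+\int_{\mathbb R}\frac{\sigma}{\sigma^2+t^2}\,d\nu(t)\ \ge\ c\,\sigma+\frac{\nu(\{0\})}{\sigma},\qquad\sigma>0,
\]
where $\nu$ is a nonnegative measure, $c=\lim_{\sigma\to\infty}F(\sigma)/\sigma\ge0$ and $\nu(\{0\})=\lim_{\sigma\downarrow0}\sigma F(\sigma)$. These limits are read off from \eqref{ends}.
\end{proof}

\section{Time-parallel solver and its two-level convergence analysis}

\subsection{The MGRIT algorithm}

Let $N=mN_c$ with $m,N_c\ge2$. The points $t_{km}$ are the C-points, and the others are F-points. The $k$-th coarse interval $(t_{(k-1)m},t_{km})$ has length $H_k$. Its steps define a function $\phi_k$ by \eqref{XY}, and $\Phi_k=\phi_k(\Lh)$ is the product of its fine propagators. A coarse propagator is a matrix $\Psi_k^\Delta=\mu_k(\Lh)$, where $\mu_k$ is a real rational function with $|\mu_k|<1$ on $(0,\infty)$. The degree of $\mu_k$ counts its shifted spatial solves. All spatial solves are assumed exact.

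\begin{Algorithm}\label{alg} One two-level iteration with FCF-relaxation \cite{FFKMS}.
\begin{description}
\item[Step 1] Enforce \eqref{scheme} at the F-points, then at the C-points, then at the F-points again.
\item[Step 2] Compute the residuals $\mathcal R_k$ of \eqref{scheme} at the C-points.
\item[Step 3] Solve $\mathcal C_0=0$, $\mathcal C_k=\Psi_k^\Delta\mathcal C_{k-1}+\mathcal R_k$ for $k=1,\dots,N_c$.
\item[Step 4] Add $\mathcal C_k$ to the iterate at $t_{km}$ and update the F-points by \eqref{scheme}.
\end{description}
\end{Algorithm}

We consider two coarse propagators, with $X$ and $Y$ formed from the steps of the coarse interval in question. The first, for $p=1$, is the rediscretization used in \cite{Y}:
\begin{equation}\label{redisc}
\mu=r(X).
\end{equation}
The second, for any $p\ge1$, is
\begin{equation}\label{new}
\mu=\frac{Y+\epsilon X}{X+Y+2XY}.
\end{equation}
It resembles the backward Euler factor $1/(1+2X)$ when $X\ll Y$, and $\epsilon/(1+2Y)$ when $X\gg Y$; compare \eqref{ends}.

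\begin{definition}
Let $\kappa\ge1$. A list of steps is \emph{$\kappa$-regular} if $\tau_{j+1}\le\kappa\tau_j$ after it has been sorted increasingly. A mesh is $\kappa$-regular if the steps of each coarse interval are. We write $\Theta=\max_j\tau_j/\min_j\tau_j$ for the step ratio of the whole mesh.
\end{definition}

A mesh is $\kappa$-regular whenever neighbouring steps in the same coarse interval differ by a factor of at most $\kappa$. Jumps of the step size at C-points are unrestricted.

\subsection{Implementation details}

For one coarse interval let $H=\sum_j\tau_j$ and $W=p(p+1)\sum_j\tau_j^{-1}$. Since $HW=2XY\ge8$, the numbers $s_\pm=W\pm\sqrt{W^2-2W/H}$ are positive and distinct. Formula \eqref{new} reads $\mu=(s_+s_-+\epsilon\sigma^2)/((\sigma+s_+)(\sigma+s_-))$, so
\[
\Psi^\Delta=\epsilon I+\sum_{\pm}\frac{s_+s_-+\epsilon s_\pm^2}{s_\mp-s_\pm}\,(\A+s_\pm\M)^{-1}\M .
\]
For every $m$ and $p$, a coarse step thus takes two independent real SPD solves of the same form as a Crank--Nicolson solve. No eigenvalue estimate is needed. The source term enters only through the residual, and the fixed point is still the solution of \eqref{scheme}.

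\subsection{Two-level convergence analysis}

Let $\E=(\E_0,\dots,\E_{N_c})$ be the error at the C-points, and let $e_{\omega,k}$ be the coefficients of $\E_k$ in the eigenbasis. We write $\E^{(n)}$ for the error after $n$ iterations and use the norms
\[
\|\E\|_2^2=\sum_k\|\E_k\|^2=\sum_\omega\sum_k|e_{\omega,k}|^2,\qquad \|\E\|_*^2=\sum_\omega\max_k|e_{\omega,k}|^2 .
\]
The first is the norm in which the proof of \eqref{old} works; in \cite{Y} the eigenbasis is treated as Euclidean-orthonormal. The second occurs, for example, in \cite{JLZ}. They satisfy $\max_k\|\E_k\|\le\|\E\|_*\le\|\E\|_2$.

When a mode is fixed, we drop $\omega$ and write $\phi_k,\mu_k$ for the values at $\sigma_\omega$. The first lemma is the error representation of \cite{Y}.

\begin{lemma}\label{rec}
Put $b_k=(\phi_k-\mu_k)\phi_{k-1}$ for $k\ge2$. In each mode, Algorithm~\ref{alg} maps $e$ to $\tilde e=Je$, where
\begin{equation}\label{recur}
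\tilde e_0=\tilde e_1=0,\qquad \tilde e_k=\mu_k\tilde e_{k-1}+b_ke_{k-2}\quad(k\ge2).
\end{equation}
Thus $J_{ki}=b_{i+2}\prod_{j=i+3}^k\mu_j$ for $k\ge i+2$, and $J_{ki}=0$ otherwise. Empty products equal one.
\end{lemma}

\begin{proof}
After Step 1 the errors are $e_0'=0$ and $e_k'=\phi_ke_{k-1}$, and the residuals are $e_k'-\phi_ke_{k-1}'$. Subtracting the correction gives $\tilde e_0=0$ and $\tilde e_k-\mu_k\tilde e_{k-1}=(\phi_k-\mu_k)e_{k-1}'$.
\end{proof}

We shall compare $J$ with a substochastic matrix $P$. The key point is that the column sums of $P^n$ do not grow with $n$.

\begin{lemma}\label{markov}
Let $a_2,\dots,a_{N_c}\in[0,1)$, and put
\begin{equation}\label{thL}
\vartheta=1-\prod_{k=2}^{N_c}a_k,\qquad \Lambda=\max_{2\le l\le k\le N_c}\frac{1-a_l}{1-a_k}.
\end{equation}
For $0\le i,k\le N_c$ let $P_{ki}=(1-a_{i+2})\prod_{j=i+3}^ka_j$ if $k\ge i+2$, and $P_{ki}=0$ otherwise. Then, for $n\ge1$,
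\[
\|P^n\|_\infty\le\vartheta^n,\qquad \|P^n\|_1\le\min(\Lambda^n,1+\Lambda)\,\vartheta^n .
\]
\end{lemma}

\begin{proof}
Let $\mathbf 1_s$ be the indicator vector of $\{k\ge s\}$. Telescoping gives
\begin{equation}\label{tel}
(P\mathbf 1_s)_k=1-\prod_{j=s+2}^ka_j .
\end{equation}
Taking $s=0$ shows $\|P\|_\infty\le\vartheta$. Next, for $2\le l\le t\le N_c$,
\begin{equation}\label{col}
(1-a_l)\sum_{k=t}^{N_c}\prod_{j=t+1}^ka_j\le\Lambda\Big(1-\prod_{j=t}^{N_c}a_j\Big)\le\Lambda\vartheta .
\end{equation}
To see this, bound $1-a_l$ by $\Lambda(1-a_{k+1})$ in the terms with $k<N_c$ and by $\Lambda(1-a_t)$ in the last term, and telescope. The case $t=l$ gives $\|P\|_1\le\Lambda\vartheta$, hence $\|P^n\|_1\le\Lambda^n\vartheta^n$.

For the other bound, let $u$ be the $i$-th unit vector and $l=i+2\le N_c$; the remaining columns vanish. By \eqref{tel}, the $k$-th entry of $(I-P)\mathbf 1_s$ is $\prod_{j=s+2}^ka_j$ for $k\ge s$, and zero for $k<s$. Hence $Pu\le(1-a_l)(I-P)\mathbf 1_l$ entrywise. As $P\ge0$,
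\[
0\le P^nu\le(1-a_l)(I-P)v,\qquad v=P^{n-1}\mathbf 1_l .
\]
The vectors $\mathbf 1_s$ with $s\ge l$ generate the cone of nonnegative nondecreasing vectors that vanish for $k<l$. By \eqref{tel}, $P$ preserves this cone. So $v=\sum_{s=l}^{N_c}c_s\mathbf 1_s$ with $c_s\ge0$ and $\sum_sc_s=v_{N_c}\le\vartheta^{n-1}$. By \eqref{col}, the entries of $(1-a_l)(I-P)\mathbf 1_s$ have sum
\[
(1-a_l)+(1-a_l)\sum_{k=s+1}^{N_c}\prod_{j=s+2}^ka_j\le\vartheta+\Lambda\vartheta .
\]
Therefore $\|P^nu\|_1\le(1+\Lambda)\vartheta^n$.
\end{proof}

\begin{theorem}\label{thmA}
Take any temporal mesh, any $p\ge1$ and any coarse propagators. For each mode $\omega$ choose numbers $a_k\in[\,|\mu_k|,1)$, $2\le k\le N_c$, and define $\vartheta_\omega,\Lambda_\omega$ by \eqref{thL}. Let $\Pi_{\omega,n}$ be the product of the $n$ largest of the numbers
\[
\eta_k=\frac{|\phi_{k-1}|\,|\phi_k-\mu_k|}{1-a_k},\qquad 2\le k\le N_c,
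\]
with $\Pi_{\omega,n}=0$ if $n\ge N_c$. Then, for every $n\ge1$,
\begin{align}
\|\E^{(n)}\|_*&\le\max_\omega\big\{\vartheta_\omega^n\,\Pi_{\omega,n}\big\}\,\|\E^{(0)}\|_*,\label{A1}\\
\|\E^{(n)}\|_2&\le\max_\omega\big\{\min(\Lambda_\omega^n,1+\Lambda_\omega)^{1/2}\,\vartheta_\omega^n\,\Pi_{\omega,n}\big\}\,\|\E^{(0)}\|_2.\label{A2}
\end{align}
\end{theorem}

\begin{proof}
We have $|J_{ki}|\le\eta_{i+2}P_{ki}$. An entry of $J^n$ is a sum over strictly increasing chains of indices, so the $n$ factors $\eta_k$ in each term have distinct indices. Hence $|J^n|\le\Pi_{\omega,n}P^n$ entrywise. Apply Lemma~\ref{markov} and $\|P^n\|_2^2\le\|P^n\|_1\|P^n\|_\infty$, and sum the squares over the modes.
\end{proof}

\begin{remark}
The theorem of \cite{Y} follows from \eqref{A2} with $p=n=1$, the propagator \eqref{redisc} and the constant choice $a_k=\mu_\omega^*$. Indeed, then $\Lambda_\omega=1$ and $\vartheta_\omega=1-(\mu_\omega^*)^{N_c-1}$. Lemma~\ref{herg} gives $S(\phi_k)\ge1/X=S(\mu_k)$, so $0\le\phi_k-\mu_k\le(\lambda_\omega^\dagger)^m-\mu_\omega^\ddagger$. From now on we take $a_k=|\mu_k|$.
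\end{remark}

Lower bounds will come from periodic meshes.

\begin{lemma}\label{per}
Suppose that $\phi_k$ and $\mu_k$ have period two in $k$. The roots of
\begin{equation}\label{quad}
(\lambda-b_2)(\lambda-b_3)=|\mu_2\mu_3|\,\lambda^2
\end{equation}
are real. Each of them satisfies $\liminf_{N_c\to\infty}\|J^n\|\ge|\lambda|^n$ for all $n\ge1$, in both the $\ell^2$ and the $\ell^\infty$ operator norm.
\end{lemma}

\begin{proof}
The discriminant is a convex combination of $(b_2-b_3)^2$ and $(b_2+b_3)^2$, so the roots are real. Choose $\zeta=\pm1$ with $\zeta\mu_2\mu_3\ge0$. Equation \eqref{quad} is the determinant condition for a nonzero sequence $e$ with $e_{k+2}=\zeta e_k$ to satisfy $(\lambda-b_k)e_k=\lambda\mu_ke_{k-1}$ for all $k\ge2$. Then $\zeta\lambda e$ solves the recursion in \eqref{recur}, apart from its initial values.

Regard $J$ as an infinite lower triangular matrix. Since $\max_k|\mu_k|<1$, the sequence $Je-\zeta\lambda e$ tends to zero, and $J$ maps null sequences to null sequences. By induction, $J^ne-(\zeta\lambda)^ne$ tends to zero. As $|e_k|$ is periodic, truncating at $N_c$ and letting $N_c\to\infty$ proves the claim.
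\end{proof}

For the algorithm of \cite{Y}, define
\[
f_l(X)=\frac{r(X/l)^l-r(X)}{1-|r(X)|},\qquad \varrho_m(X)=\max\{f_2(X),f_m(X)\}.
\]
Direct calculation gives $f_2(X)=X^2\max(1,X)/(2+X)^2$. Let $\xi^*=2.8751\ldots$ be the positive root of $\xi^3=(\xi+2)^2$.

\begin{lemma}\label{ext}
Let $p=1$ and $\mu=r(X)$. Over all positive $x_1,\dots,x_m$ with sum $X$, the supremum of $|\phi-\mu|/(1-|\mu|)$ is $\varrho_m(X)$. The function $\varrho_m$ is strictly increasing, and $\varrho_m(\xi^*)=1$ for every $m\ge2$.
\end{lemma}

\begin{proof}
Lemma~\ref{herg} gives $\phi\ge\mu$, so we must maximize $\phi=\prod_jr(x_j)$. If all $x_j<1$, then $X<m$, and the concavity of $\log r$ on $(0,1)$ gives $\phi\le r(X/m)^m$. Otherwise either $\phi\le0$, or at least two of the $x_j$, say $x_1$ and $x_2$, exceed one. On $(1,\infty)$ the function $\log|r|$ is increasing and concave, so in the latter case $\phi\le r(x_1)r(x_2)\le r(X/2)^2$. Equal steps attain the first bound, and $(x_j)\to(X/2,X/2,0,\dots,0)$ approaches the second. This proves the first claim, and also that $f_m\le f_2$ on $[m,\infty)$.

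Clearly $f_2$ is strictly increasing. For $X<m$ write $X=m\tanh t$ and $g=S(r(X/m)^m)=\coth(mt)$. Then
\[
f_m(X)=\max(1,X)\,\frac{g-1/X}{1+g},\qquad
\frac{d}{dX}\Big(g-\frac1X\Big)=\frac{\cosh^2t}{m^2\sinh^2t}-\frac{\cosh^2t}{\sinh^2(mt)}>0 .
\]
Since $g\ge1/X$ and $g$ decreases, $f_m$ is strictly increasing on $(0,m)$. Hence the continuous function $\varrho_m$ is strictly increasing on $(0,\infty)$. Finally $f_2(\xi^*)=1$, and for $m\ge3$ we have $r(\xi^*/m)^m\le e^{-2\xi^*}<0.01<r(\xi^*/2)^2$, so $f_m(\xi^*)<1$.
\end{proof}

\begin{theorem}\label{thmB}
Let $p=1$, use the coarse propagators \eqref{redisc}, and let $\xi>0$. On every mesh with $\sigma_{\max}\max_kH_k\le2\xi$,
\[
\|\E^{(n)}\|_*\le\varrho_m(\xi)^n\|\E^{(0)}\|_*,\qquad \|\E^{(n)}\|_2\le\sqrt{1+\Theta}\,\varrho_m(\xi)^n\|\E^{(0)}\|_2 .
\]
Conversely, for each $0<\varrho<\varrho_m(\xi)$ there is a periodic mesh of this kind such that, for every $n$ and in both norms, the operator norm of $n$ iterations exceeds $\varrho^n$ once $N_c$ is large.

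In particular, a convergence factor below one that is common to all meshes with coarse steps at most $H$, with $T$ unrestricted, exists if and only if $H\sigma_{\max}<2\xi^*=5.7502\ldots$.
\end{theorem}

\begin{proof}
Lemma~\ref{ext} gives $\eta_k\le\varrho_m(\xi)$. The logarithm of $1-|r(X)|=2\min(1,X)/(1+X)$ is a $1$-Lipschitz function of $\log X$, so $\Lambda_\omega\le\max_kH_k/\min_kH_k\le\Theta$. The upper bounds now follow from Theorem~\ref{thmA}.

For the converse, choose positive $x_j$ with sum $\xi$ for which $\rho:=(\phi-\mu)/(1-|\mu|)>\varrho$. Give each even-numbered coarse interval the steps $2x_j/\sigma_{\max}$, and each odd-numbered one $m$ steps of size $\tau$. Consider the mode $\sigma_{\max}$. As $\tau\to0$, we have $\phi_k,\mu_k\to1$ for odd $k$, so $b_3\to0$ and $b_2\to\phi-\mu$. The roots of \eqref{quad} therefore tend to $0$ and $\rho$. Fix a sufficiently small $\tau$ and apply Lemma~\ref{per}. The last assertion follows from Lemma~\ref{ext}.
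\end{proof}

Since $\sigma_{\max}\to\infty$ under spatial refinement, this restriction is severe. The next lemma shows that \eqref{new} removes it. Put
\[
\delta(\kappa)=\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^2,\qquad q(\kappa)=\frac{1+\delta(\kappa)}2=\frac{1+\kappa}{(1+\sqrt\kappa)^2}\in\Big[\frac12,1\Big).
\]

\begin{lemma}\label{key}
Let $p\ge1$, let $\tau_1,\dots,\tau_m$ be $\kappa$-regular with $m\ge2$, and let $\mu$ be given by \eqref{new}. Then, for all $\sigma>0$,
\[
\rho:=\frac{|\phi-\mu|}{1-|\mu|}\le q(\kappa).
\]
If the steps are equal, then also $|\phi|\,\rho\le1/8$.
\end{lemma}

\begin{proof}
Sort the steps increasingly. Put $U=\min(X,Y)$, $V=\max(X,Y)$ and $D=U+V+2UV$. Let $(\hat\phi,\hat\mu)=(\phi,\mu)$ if $X\le Y$, and $(\hat\phi,\hat\mu)=(\epsilon\phi,\epsilon\mu)$ otherwise. Then
\[
\hat\mu=|\mu|=\frac{V+\epsilon U}{D},\qquad \rho=\frac{|\hat\phi-\hat\mu|}{1-\hat\mu},\qquad UV\ge m^2 .
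\]

\emph{Case 1: $\hat\phi>\hat\mu$.} Suppose that $x_j\le y_j$ and $x_{j+1}>y_{j+1}$ for some $j$. Since $x_jy_{j+1}\ge1/\kappa$, inequality \eqref{damp} gives
\[
\rho\le\hat\phi\le\frac1{(1+x_j)(1+y_{j+1})}\le\frac1{(1+\kappa^{-1/2})^2}<q(\kappa).
\]
If there is no such $j$, then either all $x_j\le y_j$ or all $x_j>y_j$, because $x_j-y_j$ is nondecreasing. Hence $\sum_j\min(x_j,y_j)=U$, and \eqref{damp} gives $\hat\phi\le1/(1+U)$. As $V(1+U)^2-D=U(UV-1)\ge0$,
\[
\hat\phi\le\frac1{1+U}\le\frac{V(1+U)}D\le\frac{1+\hat\mu}2 .
\]
Thus $\rho\le1/2\le q(\kappa)$.

\emph{Case 2: $-\delta(\kappa)\le\hat\phi\le\hat\mu$.} We have
\[
S(\hat\mu)=1+\frac1U+\frac1V\quad(\epsilon=1),\qquad S(\hat\mu)=\frac{1+1/U}{1+1/V}\le1+\frac1U\quad(\epsilon=-1).
\]
For either sign, Lemma~\ref{herg} gives $S(\hat\mu)\le1+S(\hat\phi)$, that is, $2/(1-\hat\mu)\le1+2/(1-\hat\phi)$. Therefore
\begin{equation}\label{half}
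\rho=\frac{1-\hat\phi}{1-\hat\mu}-1\le\frac{1-\hat\phi}2\le q(\kappa).
\end{equation}

\emph{Case 3: $\hat\phi<-\delta(\kappa)$.} Write $z_j=\tau_j\sigma$. No factor $R(z_j)$ vanishes. If $R(z_j)R(z_{j+1})<0$, then $R$ has a zero $z_0\in(z_j,z_{j+1})$. The Schwarz lemma in the half-plane gives
\[
|R(z)|\le\frac{|z-z_0|}{z+z_0}=\tanh\Big(\frac12\Big|\log\frac z{z_0}\Big|\Big),\qquad z>0.
\]
By the concavity of $\log\tanh$, we would get $|\phi|\le|R(z_j)R(z_{j+1})|\le\tanh^2(\frac14\log\kappa)=\delta(\kappa)$, a contradiction. So all the factors have the same sign. If $m$ or $p$ were even, we would have $\hat\phi=\phi>0$. Hence both are odd, $m\ge3$ and $\epsilon=-1$.

If $X\le Y$, all the factors are negative. Lemma~\ref{pade} gives $|\phi|\le\prod_j(1+y_j)^{-2}$, and Lemma~\ref{herg} for a single step gives $1/x_j\le S(R(z_j))<1$. If $X>Y$, all the factors are positive, and the same lemmas give $|\phi|\le e^{-2X}$ and $1/y_j\le S(-R(z_j))<1$. In both situations $|\phi|\le1/(1+2V)$ and $U>m\ge3$. Also $\hat\mu=(V-U)/D\le1/(1+2U)$. Consequently
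\begin{equation}\label{third}
\rho=\frac{\hat\mu+|\phi|}{1-\hat\mu}\le\frac1U<\frac13,\qquad |\phi|<\frac17 .
\end{equation}
This completes the proof that $\rho\le q(\kappa)$.

\emph{Equal steps.} Now take $\kappa=1$, so that $\delta(\kappa)=0$. In Case 2, \eqref{half} gives $|\phi|\rho\le\hat\phi(1-\hat\phi)/2\le1/8$. In Case 3, \eqref{third} gives $|\phi|\rho<1/21$. In Case 1, \eqref{damp} gives $\hat\phi\le1/(1+mw)=(U+V)/D$. This forces $\epsilon=-1$, and so $UV\ge9$. Hence
\[
\rho\le\frac{2U}{D-V+U}=\frac1{1+V},\qquad |\phi|\le\frac V{V+9},\qquad |\phi|\rho\le\frac V{(V+1)(V+9)}\le\frac1{16}.\qedhere
\]
\end{proof}

\begin{theorem}\label{thmC}
Use the coarse propagators \eqref{new}. For all $p\ge1$, $m\ge2$, all SPD matrices $\M,\A$ and every $\kappa$-regular mesh,
\begin{equation}\label{C}
\|\E^{(n)}\|_*\le q(\kappa)^n\|\E^{(0)}\|_*,\qquad \|\E^{(n)}\|_2\le\sqrt{1+\tfrac43\Theta}\;q(\kappa)^n\|\E^{(0)}\|_2 .
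\end{equation}
If the step size changes only at C-points, and at most $s$ times, then $q(\kappa)^n$ may be replaced by $\min(2^{-n},4^s8^{-n})$. On a uniform mesh,
\[
\|\E^{(n)}\|_2\le8^{-n}\|\E^{(0)}\|_2 .
\]
\end{theorem}

\begin{proof}
Lemma~\ref{key} gives $\eta_k\le q(\kappa)$ in every mode. Moreover $1-|\mu|=2c/(2+1/X+1/Y)$, where $c=1$ if $\epsilon=1$, and $c=1+1/V\in[1,4/3]$ if $\epsilon=-1$. Between two coarse intervals, $X$ and $Y$ each change by a factor of at most $\Theta$. So $\Lambda_\omega\le\frac43\Theta$, and Theorem~\ref{thmA} gives \eqref{C}.

If the step size changes only at C-points, then $\eta_k\le q(1)=1/2$ for all $k$. If it does not change at $t_{(k-1)m}$, then $\phi_{k-1}=\phi_k$ and $\eta_k\le1/8$. Hence $\Pi_{\omega,n}\le\min(2^{-n},4^s8^{-n})$. On a uniform mesh we have in addition $\Lambda_\omega=1$.
\end{proof}

\begin{remark}
Both constants in Lemma~\ref{key} are attained for $p=1$ and $m=2$. There $S(\phi)=1/X+1/Y$, so $\rho=(1-\phi)/2$. Take $(x_1,x_2)=(\kappa^{-1/2},\kappa^{1/2})$ for the first constant, and equal steps with $\phi=1/2$ for the second.
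\end{remark}

\begin{remark}
Additional solves give a factor that is independent of the mesh altogether. Sort the steps of a coarse interval, and cut the list wherever the ratio exceeds $4$. This produces at most $1+\log_4\Theta$ groups, with fine products $\phi^{[i]}$. Let $\mu^{[i]}$ be \eqref{new} for the $i$-th group, or $\phi^{[i]}$ itself if the group has one step, and let $\mu=\prod_i\mu^{[i]}$. Since $q(4)=5/9$, telescoping gives
\[
|\phi-\mu|\le\frac59\sum_i|\mu^{[1]}\cdots\mu^{[i-1]}|\,(1-|\mu^{[i]}|)=\frac59\,(1-|\mu|).
\]
By \eqref{A1}, $\|\E^{(n)}\|_*\le(5/9)^n\|\E^{(0)}\|_*$ on every mesh.
\end{remark}

Finally we bound what other coarse propagators can achieve. Consider a mesh that repeats one coarse interval, with a coarse propagator $\mu$. Then $\lambda=\phi(\phi-\mu)/(1-|\mu|)$ solves \eqref{quad}. By Theorem~\ref{thmA} and Lemma~\ref{per}, the best convergence factor valid for all $N_c$ and all SPD spatial operators is exactly
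\[
\Gamma(\mu)=\sup_{\sigma>0}\frac{|\phi(\sigma)|\,|\phi(\sigma)-\mu(\sigma)|}{1-|\mu(\sigma)|}.
\]

\begin{theorem}\label{thmD}
Let $m\ge2$, and let $\mu$ be a real rational function with $|\mu|<1$ on $(0,\infty)$.
\begin{enumerate}
\item[(i)] If $\mu$ has degree at most one, then $\Gamma(\mu)\ge1$, for any $p\ge1$ and any steps.
\item[(ii)] Let $p=1$ and $\tau_j=\tau\kappa^j$ for $1\le j\le m$, with $\kappa>1$. If $\mu$ has degree less than $m$, then $\Gamma(\mu)\ge1-8\sqrt\kappa/(\kappa-1)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Suppose that $\Gamma=\Gamma(\mu)<1$. Letting $\sigma\to0$ gives $|1-\mu(0)|\le\Gamma(1-|\mu(0)|)\le\Gamma|1-\mu(0)|$, so $\mu(0)=1$. Likewise $\mu(\infty)=\epsilon$. The function $\mu$ is nonconstant and hence injective. It follows that $\epsilon=-1$ and $\mu(\sigma)=r(c\sigma)$ with $c>0$. Write $X=\alpha\sigma$ and $Y=W/\sigma$. By \eqref{ends}, the quotient defining $\Gamma$ tends to $|\alpha/c-1|$ at zero and to $|Wc-1|$ at infinity. Both limits are below one, so $XY=\alpha W<4$. This contradicts $XY\ge m^2$.

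(ii) At the points $\sigma=2\tau^{-1}\kappa^{-i-1/2}$, $0\le i\le m$, we have $x_j=\kappa^{j-i-1/2}$, and $\phi$ has the sign $(-1)^{m-i}$. Using $r(1/x)=-r(x)$ and $1-r(x)\le2x$, we find at each of these points
\[
\phi^2\ge\prod_{l\ge0}r(\kappa^{-l-1/2})^4\ge1-8\sum_{l\ge0}\kappa^{-l-1/2}=1-\frac{8\sqrt\kappa}{\kappa-1}.
\]
If $\mu\phi>0$ at all $m+1$ points, then $\mu$ is a nonzero rational function with $m$ zeros, which its degree forbids. So $\mu\phi\le0$ at one of the points, and there the quotient is at least $\phi^2$.
\end{proof}

Part (i) shows that the two solves in \eqref{new} are the fewest possible. Since $1-q(\kappa)\sim2/\sqrt\kappa$, part (ii) shows that for $p=1$ no rational propagator of degree less than $m$ improves the worst-case gap below one by more than a factor $4+o(1)$ as $\kappa\to\infty$.

\section{Test problems}

The following two examples are worked out analytically.

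\begin{example}\label{ex1}
Let $p=1$ and use \eqref{redisc}. Take two coarse intervals of length $H=2/\sigma_{\max}$, followed by $L\ge2$ intervals of length $H/L$, each divided into $m$ equal steps. For the mode $\sigma_{\max}$ we have $\lambda^\dagger=r(1/(mL))$, $\mu^\ddagger=0$ and $\mu^*=r(1/L)$. Its contribution to \eqref{old} is asymptotic to $\frac12(1-e^{-2})L$ as $L\to\infty$, so $n$ applications of \eqref{old} give a bound growing like $L^n$. Theorem~\ref{thmB}, with $\varrho_m(1)<e^{-2}$, gives instead
\[
\|\E^{(n)}\|_2\le\sqrt{1+L}\;e^{-2n}\,\|\E^{(0)}\|_2 .
\]
The prefactor has the correct order. The first column of $J$ for the mode $\sigma_{\max}$ contains the entries $r(1/m)^{2m}r(1/L)^i$ for $0\le i\le L$. Each is at least $9^{-3}$, because $r(1/l)^l\ge1/9$ for $l\ge2$. Thus $\|J\|_2\ge9^{-3}\sqrt{1+L}$, and for large $L$ no one-step estimate in this norm can show contraction.
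\end{example}

\begin{example}
The piecewise uniform mesh tested in \cite{Y} has three uniform pieces, with $N/4$, $N/2$ and $N/4$ steps. If $4m$ divides $N$, both transition points are C-points. With the propagator \eqref{new}, Theorem~\ref{thmC} for $s=2$ gives
\[
\max_k\|\E_k^{(n)}\|\le16\cdot8^{-n}\,\|\E^{(0)}\|_* .
\]
The constants are independent of the spatial mesh, the fractional orders, the diffusion coefficients, the lengths of the three pieces, and $N$, $m$ and $p$.
\end{example}

\section{Conclusion}

We extended the two-level bound of \cite{Y} to a bound for any number of iterations, with a rate determined locally in time. For the rediscretized linear FE scheme this gives the exact worst-case factor over nonuniform meshes and the sharp condition $H\sigma_{\max}<5.7502\ldots$. A two-solve coarse propagator removes this condition for temporal elements of every degree, with factor at most $1/8$ on uniform meshes and at most $q(\kappa)$ on $\kappa$-regular meshes. The analysis assumes two levels, exact spatial solves and a linear, time-independent SPD spatial operator. Multilevel cycles built on \eqref{new}, and nonsymmetric or nonlinear problems, are left for future work.

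\end{document}
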